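\documentclass[letterpaper]{article}
\usepackage[vmargin=2.5cm,hmargin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ver}{\mathit{ver}}
\newcommand{\parent}{\mathit{parent}}
\newcommand{\flag}{\mathit{flag}}
\newcommand{\entry}{\mathit{entry}}
\newcommand{\attempts}{\mathit{attempts}}
\newcommand{\calls}{\mathit{calls}}
\newcommand{\steps}{\mathit{steps}}

\title{The Cost of Distant Operations in Non-blocking Chromatic Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ko proved that a non-blocking chromatic tree has amortized cost $O(\dot c+\log n)$, where $\dot c$ counts all concurrent operations, wherever their keys lie. We ask whether operations on distant keys have to be counted. In Ko's implementation they do: the amortized cost can be $\Omega(\dot c/\sqrt D)$ even if concurrent operations are always $D$ keys apart. We then give a different implementation, from reads, writes and CAS, which stores and rebalances the tree in blocks of constant size. In the worst case, a search takes $O(\log n)$ steps and an update takes $O((1+k)\log n)$ steps, where $k$ is the number of concurrent updates that take effect within a constant number of positions of its key. The amortized cost is $O(\log n+\ell\log(2\dot c/\ell))$, where $\ell$ is the largest number of simultaneous updates in one gap between consecutive keys during the execution.
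\end{abstract}

\section{Introduction}

A \emph{non-blocking} search tree lets many processes search and update a set at once, and guarantees that some operation always completes. Such trees are built so that an update changes only a few neighbouring nodes, in the hope that operations on different parts of the set will not slow each other down. The known amortized bounds do not express this hope. Ko~\cite{Ko} showed that a variant of the chromatic tree of Brown, Ellen and Ruppert~\cite{BER14} has amortized cost $O(\dot c(\alpha)+\log n(op))$ for each operation $op$ in an execution $\alpha$. Here $n(op)$ is the largest size of the set during $op$, and $\dot c(\alpha)$ is the largest number of simultaneously active operations. The bound is the same whether these operations compete for one leaf or are spread over the whole tree.

In this paper, we ask how much an operation must pay for concurrent operations whose keys are far from its own. We prove two results.

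First, distant operations really are expensive in Ko's implementation. We construct executions in which any two concurrent operations have at least $D$ keys of the set between them, the set has size polynomial in $\dot c(\alpha)$, and the amortized cost is $\Omega(\dot c(\alpha)/\sqrt D)$ (Theorem~\ref{thm:lower}). So Ko's bound remains tight under any constant separation. The search paths of the delayed operations never change. The delay reaches them through a chain of aborted rebalancing attempts.

Second, this cost can be avoided. We give a deterministic, linearizable, non-blocking implementation with the following bounds (Theorems~\ref{thm:worst} and~\ref{thm:amortized}).
\begin{itemize}
\item \textsc{Find} takes $O(\log n(op))$ steps in the worst case.
\item \textsc{Insert} and \textsc{Delete} take $O((1+k(op))\log n(op))$ steps in the worst case. Here $k(op)$ counts the other updates that take effect during $op$ with at most 34 keys of the set between their key and that of $op$.
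\item The amortized cost of an operation is $O\big(\log n(op)+\ell(\alpha)\log(2\dot c(\alpha)/\ell(\alpha))\big)$, where $\ell(\alpha)$ is the largest number of simultaneously active updates in one gap between consecutive keys.
\end{itemize}
Thus an update whose immediate neighbourhood is left alone finishes in $O(\log n(op))$ steps, however many other operations run and however they are scheduled. The amortized bound is never asymptotically worse than Ko's. When $\ell(\alpha)=O(1)$, it replaces $\dot c(\alpha)$ by $\log\dot c(\alpha)$. Our implementation does not use the LLX and SCX primitives or the usual chromatic tree transformations. It cuts the tree into blocks of two weighted levels, and it may equally be viewed as a relaxed $(4,16)$-tree.

The main difficulty is that all keys share the top of the tree, where rebalancing for one key can defeat rebalancing for another. We arrange that every successful change to a block repairs all of its children that are ready, so the winner of a race does the loser's work. A repair may have to wait for a repair of the parent. If this could happen twice at each level, the cost would be polynomial in $n$. This is a real danger for deletions, because an underfull block can only be repaired together with a sibling, and distant operations can change its siblings. The central step of the analysis (Lemma~\ref{lem:once}) shows that one repair of the parent always suffices.

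Section~\ref{sec:model} gives the model and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:background} recalls Ko's implementation, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:mod} describes the new implementation and proves it correct. Section~\ref{sec:analysis} bounds its step complexity.

\section{Model}\label{sec:model}

We use the asynchronous shared memory model of~\cite{Ko}. A \emph{step} is a read, write or compare-and-swap (CAS) on one shared variable. We count steps, and do not charge for simultaneous accesses to a variable. Newly allocated records have fresh addresses, and we do not treat memory reclamation. An operation is \emph{active} from its first step to its last. Executions start with an empty set. An assignment of \emph{amortized costs} is valid if, in every finite execution, their sum bounds the total number of steps.

The operations are \textsc{Find}$(x)$, \textsc{Insert}$(x)$ and \textsc{Delete}$(x)$, for keys $x$ from an ordered universe. The last two are \emph{updates}. The \emph{set} in a configuration consists of the keys in the leaves of the tree, and an update \emph{takes effect} at the step that changes the set on its behalf. Let $n(op)$ be the maximum size of the set during $op$. Logarithms are in base 2, and $\log n(op)$ stands for $\log(n(op)+2)$. The \emph{point contention} $\dot c(\alpha)$ is the maximum number of active operations in a configuration of $\alpha$.

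\begin{definition}
An execution is \emph{$D$-separated} if, whenever two operations are both active, at least $D$ keys of the set lie strictly between their keys.
\end{definition}

\begin{definition}
A key $y$ is \emph{near} $x$ in a configuration if at most 34 keys of the set lie strictly between them. For an operation $op$ with key $x$, let $k(op)$ be the number of other updates that take effect during $op$ at a key that is then near $x$.
\end{definition}

\begin{definition}
The \emph{gaps} of a set $x_1<\dots<x_n$ are the intervals $(-\infty,x_1),[x_1,x_2),\dots,[x_n,\infty)$. The \emph{local contention} $\ell(\alpha)$ is the least $\ell\ge1$ such that, in every configuration of $\alpha$, each gap contains the keys of at most $\ell$ active updates.
\end{definition}

A 1-separated execution has $\ell(\alpha)=1$. In a 35-separated execution, $k(op)=0$ for every $op$.

\section{Related Work}\label{sec:related}

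Amortized bounds with an additive point contention term were proved by Fomitchev and Ruppert~\cite{FR04} for linked lists, by Ellen, Fatourou, Helga and Ruppert~\cite{EFHR} for unbalanced search trees, and by Ko~\cite{Ko} for chromatic trees. All of them count every concurrent operation. Bender et al.~\cite{B26} point out that such a bound is linear in the number of processes when all processes are busy.

Braginsky and Petrank~\cite{BP} give a non-blocking B$^+$tree in which a node is made immutable before it is split or joined. We use the same device. Bhardwaj, Chatterjee, Jain and Peri~\cite{Uruv} give a wait-free B$^+$tree. For constant node size, they state a worst-case bound of $O(\log n)$ for searches. For updates, the bound is multiplied by a number of restarts, which they bound in terms of the number of processes or the number of all overlapping operations.

Afek, Merritt, Taubenfeld and Touitou~\cite{AMTT} introduced local step complexity, in which an operation is delayed only by operations close to it in a conflict graph. Attiya and Hillel~\cite{AH} obtain locality of this kind for doubly-linked lists. Conflicts there are defined by the objects that operations access. In a balanced tree, updates to arbitrarily distant keys may need to rebalance the same node, so these results do not give locality in the order of the keys. We know of no published balanced search tree whose worst-case step bound depends only on concurrent updates to nearby keys.

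We borrow three further ideas. Performing a refresh twice, so that some sufficiently recent refresh succeeds, is due to Afek, Dauber and Touitou~\cite{ADT}, and was applied to augmented search trees by Fatourou and Ruppert~\cite{FR24}. Paul, Vishkin and Wagener~\cite{PVW} split many children of a node in one round in their synchronous parallel 2-3 tree. The potential argument in Lemma~\ref{lem:sealedcount} follows Huddleston and Mehlhorn~\cite{HM}. Boyar, Fagerberg and Larsen~\cite{BFL} prove a similar exponential decrease for chromatic trees.

\section{Background}\label{sec:background}

\subsection{Chromatic Trees}

A \emph{chromatic tree}~\cite{NS} is a leaf-oriented binary search tree with non-negative integer weights on its nodes. Leaves have positive weight, and all paths from the root to a leaf have the same total weight. Nodes of weight 0 are \emph{red} and nodes of weight 1 are \emph{black}. There is a \emph{violation} at each node of weight more than 1, and at each red node with a red parent. As in~\cite{BER14}, the root is kept black. We need five of the transformations of~\cite{BFL,Ko}, together with their mirror images.
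\begin{itemize}
\item \textsc{Insert} replaces a black leaf by a red node with two black leaves.
\item \textsc{Delete} removes a leaf. It replaces the leaf's parent and sibling by one copy of the sibling, whose weight is the sum of their weights.
\item BLK applies to a red-red violation whose parent has a red sibling. These two nodes become black, and the grandparent loses one unit of weight.
\item RB1 applies to a red-red violation at the left child of a left child, when the parent's sibling is not red. It is a single rotation at the grandparent. The new top node has the grandparent's weight, and its new right child is red.
\item PUSH applies to an overweight left child whose sibling is black and has two non-red children. Both siblings lose one unit of weight, and their parent gains one.
\end{itemize}
Each transformation replaces the affected nodes by new copies, and changes one child pointer in the node just above them.

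\subsection{Ko's Implementation}

We use the following facts from~\cite{BER13,BER14,Ko}. An update first searches for its leaf, ignoring violations, and applies \textsc{Insert} or \textsc{Delete}. If this creates a violation, it enters a \emph{cleanup phase}. It searches for its key from the top, and attempts a transformation at the first violation it meets. It then resumes from the nearest unmarked node on its stack, at least three nodes above the violation. The phase ends when the search reaches a leaf without meeting a violation.

An attempt performs LLX on the nodes involved, and then one SCX. The SCX \emph{freezes}, from the top down, the node whose pointer will change and the nodes to be replaced. For PUSH, the order is grandparent, parent, left child, right child. If another SCX has frozen one of these nodes since the corresponding LLX, the SCX aborts on reaching it. This holds \emph{even if the other SCX has itself aborted}. An LLX on a node in the tree succeeds if it runs alone while no SCX is in progress.

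\section{A Lower Bound for Ko's Implementation}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For all integers $c\ge2$ and $1\le D\le c^2$, Ko's implementation has a finite $D$-separated execution, with point contention $\Theta(c)$ and at most $c^{O(1)}$ keys in the set, in which the average number of steps per operation is $\Omega(c/\sqrt D)$.
\end{theorem}

For larger $D$ the bound is trivial. We use rational keys, so that a new key can be inserted at any leaf. In a finite execution they can be renamed as integers.

The \emph{rank} of a node is the total weight strictly below it on a path to a leaf. A subtree is \emph{thin} if all of its nodes are black. A black node is \emph{free} if no SCX is in progress and there is no violation in its subtree or among its ancestors. A free node of rank $r$ has between $2^r$ and $4^r$ leaves below it, with $2^r$ exactly when its subtree is thin.

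\begin{lemma}\label{lem:shape}
Let $z$ be a free node of rank $r\ge2$. A process running alone can do each of the following without replacing any node outside the subtree of $z$.
\begin{enumerate}
\item[(a)] If the subtree is not thin, delete a key from it, leaving $z$ in place and free.
\item[(b)] If it has fewer than $4^r$ leaves, insert a key into it, leaving $z$ in place and free.
\item[(c)] If it is thin and $z$ is not the root, perform at most $2^{r+2}$ insertions that replace $z$ by a free node of rank $r$.
\item[(d)] If it is thin and $z$ is not the root, delete its leftmost leaf and pause in the cleanup phase, with no SCX in progress. At this point $z$ has been replaced by a node of weight 2, which holds the only violation in the subtree. The two subtrees of its right child are unchanged.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y$ be an internal node of the subtree whose proper descendants are all black, and delete the leftmost leaf below $y$. The \textsc{Delete} transformation adds one unit of weight at the position of the leaf's parent. Successive PUSH transformations carry this unit up to $y$. They leave the nodes on the path black and their right siblings red, and create no other violation. For (a), take $y$ to be a lowest red node, which then becomes black. For (d), take $y=z$.

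For (b), some black internal node of the subtree has a black child, since otherwise there are $4^r$ leaves. Let $y$ be such a node of least rank, with black child $y'$. Every black internal node in the subtree of $y'$ has two red children. Insert at any leaf of this subtree. The \textsc{Insert} transformation is followed by zero or more BLK transformations, which end when $y'$ becomes red. Since $y$ is black, no violation remains.

For (c), repeatedly insert a new largest key of the subtree. Only \textsc{Insert}, BLK and the mirror image of RB1 occur. Each of them preserves the property that every red node of the subtree is on its rightmost path or is a child of a node on that path. Between operations, the path has at most two nodes of each rank $j$, and each of them has at most $2^j$ leaves in its left subtree. So there are fewer than $2^{r+2}$ leaves, and $z$ must be replaced within $2^{r+2}$ insertions. The left child of $z$ stays black until then. Hence $z$ is replaced by the mirror image of RB1, which removes the violation and leaves a black node of rank $r$.
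\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $h=\lceil\log_4D\rceil+2$. Let $t\ge2$ be the least even integer with $2^{h+t-3}\ge c(D+2)$, and let $H=h+t+2$. Then $H=O(\log c)$.

A process $R$ first runs alone. It inserts keys until the root has rank $H$. This rank is reached because an insertion raises the rank by at most one. By Lemma~\ref{lem:shape}(a), $R$ then makes the whole tree thin. Let $v_0,v_1,\dots$ be the rightmost path, starting at the root, and let $a_i$ denote the current left child of $v_i$. The right child $z$ of $v_{t+1}$ has rank $h$, and $a_i$ has rank at least $h$ for $i\le t+1$. For each odd $i$ with $3\le i\le t+1$, $R$ uses Lemma~\ref{lem:shape}(b) to ensure that $a_i$ has at least $D$ leaves below it.

Next, for each even $i$ with $2\le i\le t$, a process $Q_i$ applies Lemma~\ref{lem:shape}(d) to $a_i$. The right child of $a_2$ now has two thin subtrees, each with $2^{h+t-3}$ leaves. Choose $c$ leaves in the right one, spaced $D+2$ positions apart. Processes $P_1,\dots,P_c$ each apply \textsc{Delete} to one of these leaves. Each creates a leaf of weight 2 and enters its cleanup phase.

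The nodes $v_0,\dots,v_{t+1}$ are black and will never be replaced. The first violation on the search path of $Q_i$ is at $a_i$. Its sibling $v_{i+1}$ has two black children, so $Q_i$ attempts a PUSH, which freezes $v_{i-1},v_i,a_i,v_{i+1}$ in this order. Each $P_j$ attempts the same PUSH as $Q_2$. We repeat the following round.
\begin{enumerate}
\item Each $Q_i$ and $P_j$ runs until it is about to perform its SCX. All of its LLXs succeed.
\item Process $R$ applies Lemma~\ref{lem:shape}(c) to $z$, and then Lemma~\ref{lem:shape}(a) until the subtree is thin again. This takes $O(2^h)=O(\sqrt D)$ operations. The SCX that replaces $z$ freezes $v_{t+1}$, and $R$ freezes no other node outside the subtree.
\item Processes $Q_t,Q_{t-2},\dots,Q_2$ perform their SCXs in this order. Process $Q_i$ freezes $v_{i-1}$, $v_i$ and $a_i$. It then aborts, because $v_{i+1}$ has been frozen since its LLX, by $R$ if $i=t$ and by $Q_{i+2}$ otherwise.
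\item Each $P_j$ performs its SCX, which aborts because $Q_2$ has frozen $v_1$.
\end{enumerate}
After a round, the tree has the same shape and weights as before, and each $Q_i$ and $P_j$ returns to the same violation. A round contains at least $c$ steps and invokes $O(\sqrt D)$ operations. With enough rounds, the average cost is $\Omega(c/\sqrt D)$.

The point contention is $c+t/2+1$, and the set never has more than $4^H$ keys. The left subtree of the right child of $a_2$ separates the key of $Q_2$ from those of the $P_j$, which are separated from each other by construction. All other pairs of concurrent operations are separated by the subtree of some $a_i$ with $i$ odd.
\end{proof}

\section{Chromatic Tree Modifications}\label{sec:mod}

In the execution above, the processes $P_j$ gain nothing from the attempts that defeat them. We now reorganize the tree so that each transformation is a single CAS, which also does the work of the processes that it defeats.

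\subsection{Storing the Tree in Blocks}

The tree is made of \emph{blocks}. A block $X$ has an immutable interval of keys, its \emph{range}, and three mutable fields: a pointer $X.\ver$ to its current \emph{version}, a pointer $X.\parent$, and a bit $X.\flag$, initially \textsc{False}.

A version is an immutable record with a sorted list of \emph{items}, a bit saying whether it is \emph{sealed}, and a set of \emph{moves}. The \emph{size} of a list, version or block is its number of items. The items of a \emph{bottom} block are keys. The items of any other block are blocks, its \emph{children}, and each may be marked as \emph{waiting} in the list. Adjacent items are \emph{neighbours}. A move $(Y,P,P')$ records that the parent of block $Y$ has changed from $P$ to $P'$. A block is sealed if its current version is. A sealed version is never replaced.

Bottom blocks have \emph{level} 1, and any other block has level one more than its children. A permanent block $\entry$ has one child, the \emph{root}. A block is \emph{in the tree} if it is reachable from $\entry$ through the items of current versions. Initially the root has one child, an empty bottom block. The initial parent pointers are correct, and the initial versions are unsealed and have no moves.

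A block is \emph{full} if its range is the whole universe. The full blocks are $\entry$, the root, and the child of the root when it has only one. A block is \emph{large} if its size exceeds 16. It is \emph{small} if its size is below 4 and it is not full. Whenever a process replaces a version of $X$, it first reads $X.\ver$ and then reads $X.\flag$, and it obeys the following rule.

\begin{quote}
\textbf{Sealing rule.} The new version is sealed if and only if the flag was read as \textsc{True}, or the new list makes $X$ small or large.
\end{quote}

\subsection{Modifying the Rebalancing Transformations}\label{sec:rebuild}

There is one transformation, applied by \textsc{Refresh}$(X)$. It reads an unsealed version $v$ of $X$ and the version of each child in $v$, and computes a new list for $X$. If $X$ is a bottom block, the list is unchanged.

Otherwise, a \emph{run} is a maximal sequence of consecutive children that were read as sealed. Children outside the runs are kept. A run consisting of one small block is also kept. These small blocks, and no others, are marked as waiting in the new list.

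Every other run is replaced. A run of length 1 forms a single \emph{group}. A run of length $r\ge2$ is divided into $\lfloor r/2\rfloor$ groups of two or three consecutive blocks. The lists of the blocks in each group, with their waiting marks, are processed as follows. Here a list is small if its size is below 4, and large if its size exceeds 16.
\begin{enumerate}
\item Split each large list.
\item While some list is small, concatenate it with an adjacent list of the group, choosing a small one if possible. Split the result if it is large.
\end{enumerate}
To \emph{split} a list of size $s$, cut it after item $\lfloor s/2\rfloor$, or after the next item if item $\lfloor s/2\rfloor$ is waiting. Ranges are joined and cut along with the lists. A list of keys has its range cut at the first key of the right part. Each resulting list becomes the first, unsealed, version of a new block, and the new blocks take the place of the group.

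There are two special cases. If $X=\entry$ and the root has been split, the two new blocks become the children of a new, unsealed, root. If $X$ is the root and its new list would consist of one block that is not a bottom block, then $X$ takes the list of that block instead. We call this \emph{shrinking} the root.

The parent pointer of each new block is initialized correctly. Each child $Y$ of a replaced block $P$ gets a new parent $P'$, which gives a move $(Y,P,P')$. The set of these moves is stored in every version that the transformation creates.

\subsection{Modifying the Operations}

The pseudocode appears in Figure~\ref{fig:code}. There is no cleanup phase. An update that finds its bottom block $Y$ sealed calls \textsc{Remove}$(Y)$, which refreshes the parent of $Y$ until $Y$ has been replaced. If the parent is itself sealed, it is removed first. If $Y$ is small, a neighbour must be sealed before $Y$ can be replaced. The next definition says which neighbours are used.

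\begin{definition}
Let $Y$ be an item of $v$. If $Y$ is not waiting in $v$, its \emph{partners} in $v$ are all of its neighbours. If $Y$ is waiting, its only partner is its right neighbour, or its left neighbour if it is the last item.
\end{definition}

\begin{figure}[!t]
\small
\begin{algorithmic}[1]
\Procedure{Locate}{$X,x$}
  \State $v:=X.\ver$
  \While{$X$ is not a bottom block}
    \State $X:=$ the item of $v$ whose range contains $x$; \ $v:=X.\ver$
  \EndWhile
  \State \Return $\langle X,v\rangle$
\EndProcedure
\Statex
\Procedure{Find}{$x$}
  \State $\langle Y,v\rangle:=\textsc{Locate}(\entry,x)$
  \State \Return whether $x$ is an item of $v$
\EndProcedure
\Statex
\Procedure{Update}{$x$} \Comment{\textsc{Insert}$(x)$ or \textsc{Delete}$(x)$}
  \State $X:=\entry$
  \Loop \Comment{Each iteration is an \emph{attempt}}
    \State $\langle Y,v\rangle:=\textsc{Locate}(X,x)$
    \If{the update would not change the list of $v$} \Return \textsc{False} \EndIf
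    \If{$v$ is sealed} $X:=\textsc{Remove}(Y)$
    \Else
      \State read $Y.\flag$, and create a version $v'$ with $x$ added or deleted and no moves
      \If{CAS$(Y.\ver,v,v')$} \Return \textsc{True} \label{ln:update} \EndIf
      \State $X:=Y$
    \EndIf
  \EndLoop
\EndProcedure
\Statex
\Procedure{Publish}{$v$}
  \For{each move $(Y,P,P')$ of $v$} CAS$(Y.\parent,P,P')$ \EndFor
\EndProcedure
\Statex
\Procedure{Refresh}{$X$}
  \State $v:=X.\ver$
  \If{$v$ is sealed} \Return \EndIf
  \State \textsc{Publish}$(v)$
  \State read $X.\flag$, and read $Y.\ver$ for each child $Y$ in $v$ \label{ln:children}
  \State CAS$(X.\ver,v,v')$, where $v'$ is a new version computed as in Section~\ref{sec:rebuild}
\EndProcedure
\Statex
\Procedure{Seal}{$Z$}
  \State $Z.\flag:=\textsc{True}$; \ \textsc{Refresh}$(Z)$; \ \textsc{Refresh}$(Z)$
\EndProcedure
\Statex
\Procedure{Remove}{$Y$} \Comment{Precondition: $Y$ is sealed}
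  \Loop
    \State $X:=Y.\parent$; \ $v:=X.\ver$ \label{ln:read}
    \State \textsc{Publish}$(v)$
    \If{$Y$ is not an item of $v$} \Return $X$ \EndIf
    \If{$Y$ is small} \textsc{Seal}$(Z)$ for each partner $Z$ of $Y$ in $v$ \label{ln:seal} \EndIf
    \If{$v$ is not sealed} \textsc{Refresh}$(X)$
    \ElsIf{$Y.\parent=X$} \textsc{Remove}$(X)$ \label{ln:recurse}
    \EndIf
  \EndLoop
\EndProcedure
\end{algorithmic}
\caption{The modified implementation.}\label{fig:code}
\end{figure}

A \textsc{Refresh} is \emph{successful} if its CAS succeeds. It allocates a new version even if the list is unchanged. Hence, when a \textsc{Refresh} that read an unsealed version returns, that version has been replaced. Apart from the recursive call, each iteration of \textsc{Remove} takes $O(1)$ steps, since all lists have constant size.

\subsection{Proof of Correctness}

Call a list \emph{regular} if its size is between 2 and 32, no two of its waiting items are adjacent, and its size is at most 31 if it has a waiting item.

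\begin{lemma}\label{lem:group}
Suppose the $g$ lists of a group are regular. Then they are replaced by between 1 and $2g$ lists, each of size between 4 and 16. Moreover:
\begin{enumerate}
\item[(a)] each split produces two lists of size at least 8;
\item[(b)] each item remains adjacent to at least one of its old neighbours;
\item[(c)] a waiting item that had a right neighbour keeps it.
\end{enumerate}
\end{lemma}

\begin{proof}
A list of size $s$ with $17\le s\le31$ is split into parts of size between 8 and 16, whichever cut is used. A regular list of size 32 is cut in half. So after step 1 there are at most $2g$ lists, all of size at most 16.

In step 2, a small list always has an adjacent list, because a group containing a small block has at least 4 items in total. A concatenation has size between 4 and 19. So each iteration reduces the number of small lists and does not increase the number of lists. This proves the size bounds and (a).

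Every small list in step 2 is one of the old lists. A group has at most three old lists, and adjacent small lists are concatenated with each other first. Hence any list that is split consists of consecutive items of one old list, with at most one small list attached at each end. By (a), the cut has at least 5 of these consecutive items on each side. So every old list ends up in pieces of size at least 2, which proves (b). Also, items $\lfloor s/2\rfloor$ and $\lfloor s/2\rfloor+1$ were neighbours in a regular list, so they are not both waiting. Thus no cut directly follows a waiting item, which proves (c).
\end{proof}

\begin{lemma}\label{lem:inv}
The following hold throughout every execution.
\begin{enumerate}
\item[(a)] The blocks in the tree form a search tree, with all bottom blocks at the same depth. The ranges of the children of a block partition its range. The set changes only on line~\ref{ln:update}.
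\item[(b)] A block leaves the tree only when it is sealed, by a successful \textsc{Refresh} of its parent, and it never returns.
\item[(c)] The list of a sealed block is regular. An unsealed block has size at most 16, and at least 4 unless it is full. A bottom block has size at most 17.
\item[(d)] The root has level at least 2. If its level is at least 3, it has at least two children.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the execution. Records made for a CAS become accessible to other processes only if the CAS succeeds. So every block accessed by the routines has been in the tree. A successful CAS on $X.\ver$ replaces an unsealed version, so $X$ is in the tree by (b). A full block has no neighbours and is never flagged, so it is sealed only when it is large. The claims are now immediate for line~\ref{ln:update} and for a \textsc{Refresh} of a bottom block.

Consider any other successful \textsc{Refresh}$(X)$. The children that it replaces were read as sealed, so the lists it used are still current. Lemma~\ref{lem:group} applies to them, and all of their items are kept in order. This gives (a) and (b), and gives (c) for the new blocks.

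Suppose $X$ had $d\le16$ children, of which $u$ were read as unsealed. There are $q\le u+1$ runs. A run of length $r$ yields at least $\max(1,(r-1)/2)$ items. So the new list has size at least
\[
u+\frac{d-u-q}{2}\ge\frac{d-1}{2}.
\]
If $X$ is not full, then $d\ge4$, and the new size is at least 2. The new size is at most $2d\le32$, and at most 31 if some child is kept. Two waiting children are separated by a child that was read as unsealed. With the sealing rule, this gives (c) for $X$.

If $d\ge2$, the new list has size 1 only when all children are replaced by one new block. So shrinking is well defined, gives the root an unsealed version of size between 4 and 16, and maintains (d). A new root has two children, and $\entry$ always has one.
\end{proof}

Only shrinking changes the level of a block. In particular, a block of level 2 or a sealed block keeps its level.

\begin{lemma}\label{lem:seal}
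When \textsc{Seal}$(Z)$ returns, $Z$ is sealed.
\end{lemma}

\begin{proof}
Suppose both calls of \textsc{Refresh} read unsealed versions. The second reads a version $v$ that was installed after the flag was set, and $v$ has been replaced when this call returns. The process that replaced $v$ read the flag after reading $v$, so its new version is sealed.
\end{proof}

The \emph{history} of a block $Y\ne\entry$ is the sequence $u_0,u_1,\dots$ of the current versions of its parents while $Y$ is in the tree. If $u_j$ is unsealed, it can only be replaced by a successful \textsc{Refresh}, which either removes $Y$, or \emph{keeps} $Y$ and installs $u_{j+1}$. If $u_j$ is sealed, the history continues only when its block is removed. In that case, $u_{j+1}$ is an unsealed version of a different block, and it contains the move of $Y$.

\begin{lemma}\label{lem:parent}
Let $P_0,P_1,\dots$ be the successive parents of $Y$. The field $Y.\parent$ takes these values in order, and the following hold.
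\begin{enumerate}
\item[(a)] After any CAS for the move $(Y,P_{i-1},P_i)$, the field is $P_j$ for some $j\ge i$.
\item[(b)] While $P_i$ is the parent of $Y$, either $Y.\parent=P_i$, or $Y.\parent=P_{i-1}$ and the current version of $P_i$ is its first version that lists $Y$.
\item[(c)] After $Y$ is removed, $Y.\parent$ is its last parent.
\end{enumerate}
\end{lemma}

\begin{proof}
The $P_i$ are distinct by Lemma~\ref{lem:inv}(b), and the field is initially $P_0$. Suppose it equals $P_{i-1}$ when $P_i$ becomes the parent. The move $(Y,P_{i-1},P_i)$ becomes accessible at that step. The first CAS for this move succeeds, and all later ones fail. The first version of $P_i$ that lists $Y$ is unsealed and contains the move, so the \textsc{Refresh} that replaces it first performs such a CAS. This happens before $P_i$ can be sealed or $Y$ can be removed. The lemma follows by induction on $i$.
\end{proof}

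\begin{lemma}\label{lem:post}
If \textsc{Remove}$(Y)$ returns $X$, then $Y$ has been removed by a \textsc{Refresh}$(X)$. From then on, $W.\parent\ne Y$ for every child $W$ in the sealed version of $Y$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:parent}, $X$ was a parent of $Y$ before the last read of $X.\ver$, which returned a version $v$ that does not list $Y$. So a \textsc{Refresh}$(X)$ removed $Y$. The version it installed contains the moves of the children of $Y$. Either this version is $v$, which \textsc{Remove} published, or it was published by the \textsc{Refresh} that replaced it. Now apply Lemma~\ref{lem:parent}(a).
\end{proof}

The \emph{version covering $x$} in a configuration is the current version of the bottom block in the tree whose range contains $x$. The next lemma uses the usual argument for searches that pass through removed nodes~\cite{BER14}.

\begin{lemma}\label{lem:locate}
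Each version returned by \textsc{Locate} in an operation $op$ with key $x$ covers $x$ in some configuration during $op$. If an attempt of $op$ is followed by another, the second obtains a later covering version than the first.
\end{lemma}

\begin{proof}
Suppose $X$ is in the tree in a configuration $C$, and $X.\ver$ is later read as $v$. Then $X$ is in the tree with version $v$ in some configuration between $C$ and the read: either at the read, or just before $X$ is removed. The children in $v$ are in the tree in that configuration. By induction, if \textsc{Locate} starts after $C$ from a block that is in the tree in $C$ and has $x$ in its range, then its result covers $x$ at or after $C$.

For the first call, take $C$ at the start of $op$. After a failed CAS on line~\ref{ln:update}, take $C$ just after $v$ was replaced. After \textsc{Remove}$(Y)$, take $C$ just after $Y$ was removed, using Lemma~\ref{lem:post}. In the last two cases, $C$ is just after the previous attempt's version ceased to cover $x$. By induction on the attempts, $C$ is during $op$.
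\end{proof}

\begin{theorem}
The implementation is linearizable.
\end{theorem}

\begin{proof}
Linearize an update that returns \textsc{True} at its successful CAS. By Lemma~\ref{lem:inv}, this step makes the required change to the set, and no other kind of step changes it. Linearize any other completed operation at a configuration given by Lemma~\ref{lem:locate} for its last \textsc{Locate}.
\end{proof}

\subsection{Bounding the Height}

\begin{lemma}\label{lem:height}
When the set has $n$ keys, the level of the root is at most $2+\log(n+1)$.
\end{lemma}

\begin{proof}
If the root has level $\lambda\ge3$, then by Lemma~\ref{lem:inv} it and all of its descendants have size at least 2. So $n\ge2^\lambda$.
\end{proof}

The blocks represent a chromatic tree as follows. Draw the keys as black leaves. Draw a block of size 4 to 16 as the red-black form of a 2-3-4 tree with two levels. Draw a large block as a black node above two such drawings, whose top nodes are made red. Draw a small block as the red-black form of one 2-3-4 node, with weight 2 on top. Every path through these drawings has weight 2. A full block of size 2 or 3 is drawn with a black top, and one of size at most 1 needs no nodes. Violations occur only in sealed blocks. The height is $O(\log n)$ in every configuration, whereas the bound in~\cite{BER14,Ko} is $O(c+\log n)$ with $c$ active updates.

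\section{Step Complexity Analysis}\label{sec:analysis}

Let $\steps(op)$ be the number of steps of an operation $op$. Let $\attempts(op)$ be its number of attempts, and let $\calls(op)$ be its number of calls of \textsc{Remove}, including recursive calls. The last two are 0 for \textsc{Find}. In Section~\ref{sec:remove}, we prove that
\begin{align}
\steps(op)&=O(\log n(op)+\attempts(op)+\calls(op)),\label{eq:steps}\\
\calls(op)&=O(\attempts(op)\cdot\log n(op)).\label{eq:depth}
\end{align}
In Section~\ref{sec:attempts}, we prove that
\begin{equation}
\attempts(op)=O(1+k(op)).\label{eq:attempts}
\end{equation}
In Section~\ref{sec:total}, we prove that a finite execution $\alpha$ with $m$ updates satisfies
\begin{equation}
\sum_{op\in\alpha}\big[\attempts(op)+\calls(op)\big]=O\Big(m\,\ell(\alpha)\log\frac{2\dot c(\alpha)}{\ell(\alpha)}\Big).\label{eq:total}
\end{equation}
These bounds give the main theorems.

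\begin{theorem}\label{thm:worst}
In every execution of the implementation in Figure~\ref{fig:code}, a \textsc{Find} $op$ takes $O(\log n(op))$ steps and an update $op$ takes $O((1+k(op))\log n(op))$ steps. The implementation is non-blocking.
\end{theorem}

\begin{proof}
The bounds follow from (\ref{eq:steps}), (\ref{eq:depth}) and (\ref{eq:attempts}). An operation can therefore take infinitely many steps only if infinitely many updates take effect. An update takes effect at its last step.
\end{proof}

\begin{corollary}
In a 35-separated execution of this implementation, every operation $op$ takes $O(\log n(op))$ steps.
\end{corollary}

\begin{theorem}\label{thm:amortized}
In every finite execution $\alpha$ of the implementation in Figure~\ref{fig:code}, the amortized cost of an operation $op$ is
\[
O\Big(\log n(op)+\ell(\alpha)\log\frac{2\dot c(\alpha)}{\ell(\alpha)}\Big).
\]
In particular, it is $O(\log n(op)+\dot c(\alpha))$.
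\end{theorem}

\begin{proof}
Sum (\ref{eq:steps}) over all operations and apply (\ref{eq:total}). The last claim holds because $\log y\le y$.
\end{proof}

\subsection{Bounding the Cost of Removing a Block}\label{sec:remove}

Fix a block $Y$ that becomes sealed, and let $u_0,u_1,\dots$ be its history. We first show that a waiting block has an almost fixed partner.

\begin{lemma}\label{lem:partner}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose a successful \textsc{Refresh} reads its child $Y$ as sealed and keeps it. Then $Y$ is small and its neighbours were read as unsealed. In the new version, $Y$ is waiting and has the same neighbours.
\item[(b)] If $u_j$ is sealed, then some partner of $Y$ in $u_j$ is a neighbour of $Y$ in $u_{j+1}$.
\item[(c)] If $Y$ is waiting in $u_j$, it is waiting in the rest of its history, and its partner changes at most once.
\end{enumerate}
\end{lemma}

\begin{proof}
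Part (a) restates the rule for runs. Part (b) follows from Lemma~\ref{lem:group}(c) if $Y$ is waiting and has a right neighbour, and from Lemma~\ref{lem:group}(b) otherwise.

For (c), $Y$ was sealed before $u_j$ was installed. So (a) applies to every \textsc{Refresh} that replaces $u_j$ or a later version and keeps $Y$. A change of parent also preserves the mark. It preserves the right neighbour if there is one, and otherwise it preserves the left neighbour. So the partner changes only when $Y$ first gains a right neighbour.
\end{proof}

An iteration of \textsc{Remove}$(Y)$ that does not return reads some $u_j$ on line~\ref{ln:read}. We call $j$ its \emph{index}.

\begin{lemma}\label{lem:index}
If $u_J$ is the current version of the parent of $Y$ when an iteration starts, then the iteration returns or has index at least $J-1$. An iteration that starts after $Y$ is removed returns. Within one call, the indices strictly increase.
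\end{lemma}

\begin{proof}
By Lemma~\ref{lem:parent}(b), line~\ref{ln:read} obtains either the current parent of $Y$, or the previous parent. In the second case, the sealed version of the previous parent immediately precedes the current version in the history. This proves the first claim. The second follows from Lemma~\ref{lem:parent}(c).

If an iteration reads an unsealed version, its \textsc{Refresh} ensures that this version is replaced. If it reads a sealed version of $X$, then $Y.\parent$ has advanced beyond $X$ by the end of the iteration, by the test on line~\ref{ln:recurse} or by Lemma~\ref{lem:post}. In either case the next index is larger.
\end{proof}

\begin{lemma}\label{lem:iterations}
A call of \textsc{Remove} performs at most 15 iterations.
\end{lemma}

\begin{proof}
Consider five consecutive iterations that do not return, and let $u_J$ be current when the first one starts. By Lemma~\ref{lem:index}, the fifth has index at least $J+3$. One of $u_{J+1}$ and $u_{J+2}$ is unsealed. The successful \textsc{Refresh} that replaced it began after the first iteration started, kept $Y$, and installed a version no later than the one read by the fifth iteration.

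Suppose the first 15 iterations do not return. Apply the observation to iterations 1 to 5. By Lemma~\ref{lem:partner}, $Y$ is small and is waiting in the version read by iteration 5. By Lemma~\ref{lem:seal}, this iteration seals its partner $Z$.

Next apply the observation to iterations 6 to 10. The \textsc{Refresh} it provides begins after $Z$ is sealed and keeps $Y$. By Lemma~\ref{lem:partner}(a), $Z$ is no longer a neighbour of $Y$, so the partner has changed. Iteration 10 seals the new partner, which never changes again by Lemma~\ref{lem:partner}(c). The \textsc{Refresh} provided by iterations 11 to 15 therefore reads $Y$ and a neighbour as sealed, and yet keeps $Y$. This contradicts Lemma~\ref{lem:partner}(a).
\end{proof}

The next lemma is the reason that \textsc{Refresh} publishes moves before reading its children, and that \textsc{Remove} reads $Y.\parent$ again after sealing the partners.

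\begin{lemma}\label{lem:once}
A call of \textsc{Remove} makes at most one direct recursive call.
\end{lemma}

\begin{proof}
Suppose \textsc{Remove}$(Y)$ reads a sealed version $u_j$ of $X$, and then finds $Y.\parent=X$ on line~\ref{ln:recurse} at step $s$. Before $s$, $Y$ is sealed. If $Y$ is small, its partners in $u_j$ are also sealed before $s$. Suppose the call \textsc{Remove}$(X)$ returns. By Lemma~\ref{lem:post}, $X$ has been removed and $Y.\parent$ has advanced. Let $X'$ be the block of $u_{j+1}$.

Consider a successful \textsc{Refresh} that replaces $u_{j+1}$. It performs the CAS for the move $(Y,X,X')$. By Lemma~\ref{lem:parent}(a), this CAS comes after $s$, and hence so does line~\ref{ln:children}. So it reads $Y$ as sealed. If $Y$ is small, then by Lemma~\ref{lem:partner}(b) it also reads a neighbour of $Y$ as sealed. By Lemma~\ref{lem:partner}(a), it removes $Y$.

Thus $u_{j+1}$ is the last version in the history of $Y$, and it is unsealed. By Lemma~\ref{lem:index}, each later iteration returns or reads $u_{j+1}$, so none of them makes a recursive call.
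\end{proof}

\begin{lemma}\label{lem:flags}
For each small block $Y$, at most 10 distinct blocks are flagged on line~\ref{ln:seal} by all calls of \textsc{Remove}$(Y)$ together.
\end{lemma}

\begin{proof}
Let $u_J$ be current when $Y$ becomes sealed. All iterations have index at least $J-1$. If $u_{J+3}$ exists, then one of $u_{J+1}$ and $u_{J+2}$ is unsealed, and the \textsc{Refresh} that replaced it read $Y$ as sealed. By Lemma~\ref{lem:partner}, $Y$ has at most two different partners in $u_{J+3},u_{J+4},\dots$. It has at most two in each of $u_{J-1},\dots,u_{J+2}$.
\end{proof}

\begin{lemma}\label{lem:breakdown}
Each attempt calls \textsc{Remove} on at most one block of each level. Bounds \textup{(\ref{eq:steps})} and \textup{(\ref{eq:depth})} hold.
\end{lemma}

\begin{proof}
An attempt makes at most one direct call, on a bottom block. Each recursive call goes up one level, so the first claim follows from Lemma~\ref{lem:once}. When the test on line~\ref{ln:recurse} succeeds, $Y.\parent$ points to a block whose current version lists $Y$. By Lemma~\ref{lem:parent}(c), $Y$ is then in the tree, so its level is $O(\log n(op))$ by Lemma~\ref{lem:height}. This proves (\ref{eq:depth}).

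The first \textsc{Locate} reads a version of a root that is current in the tree at some time during $op$, and then descends one level per iteration. So it takes $O(\log n(op))$ steps. Every later \textsc{Locate} starts at level 1 or 2 and takes $O(1)$ steps. By Lemma~\ref{lem:iterations}, each call of \textsc{Remove} takes $O(1)$ steps outside its recursive call. This proves (\ref{eq:steps}).
\end{proof}

\subsection{Bounding the Attempts of One Operation}\label{sec:attempts}

\begin{lemma}
Every update $op$ satisfies $\attempts(op)=O(1+k(op))$.
\end{lemma}

\begin{proof}
Let $x$ be the key of $op$. By Lemma~\ref{lem:locate}, it suffices to count the versions that cover $x$ during $op$, before its last step. The updates counted by $k(op)$ divide this period into $k(op)+1$ intervals. We show that $O(1)$ versions cover $x$ during each such interval $I$.

The keys near $x$ form a closed interval $N$, from the 35th key of the set below $x$ to the 35th above it. It is unbounded on a side that has fewer keys. An update outside $N$ does not change $N$. So $N$ is fixed during $I$, it contains at most 71 keys of the set, and no update takes effect in it.

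The range of the bottom block containing $x$ lies in $N$. So during $I$, the version of this block is replaced only by \textsc{Refresh}. A bottom block is refreshed only by \textsc{Seal}, after its flag is set, so the new version is sealed. Hence each block supplies at most two covering versions, and it remains to count the blocks.

Apart from the first and the last, each of these blocks $Z$ is both created and removed during $I$. So $Z$ is flagged during $I$ by a call of \textsc{Remove}$(Y)$, where $Y$ is a small bottom block. That call read a version in which $Y$ and $Z$ are neighbours. This version was installed no earlier than the creation of $Z$ and before the flag was set. Thus $Y$ and $Z$ are neighbours in the tree in some configuration of $I$. Each has at most 17 keys, so the range of $Y$ lies in $N$.

A bottom block becomes small only through a deletion in its range. So $Y$ became small before $I$, and it is in the tree at the start of $I$. Such blocks have disjoint ranges in $N$ and at least two keys each, so there are at most 35 of them. By Lemma~\ref{lem:flags}, there are at most 350 blocks $Z$.
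\end{proof}

\subsection{Bounding the Attempts and Calls in an Execution}\label{sec:total}

Fix a finite execution $\alpha$ with $m\ge1$ updates, and write $\ell=\ell(\alpha)$ and $\dot c=\dot c(\alpha)$.

\begin{lemma}\label{lem:sealedcount}
At most $11m/2^{j-1}$ blocks of level $j$ become sealed in $\alpha$.
\end{lemma}

\begin{proof}
Give a block of size $s$ the potential $|s-8|$ if it is not full, and $\max(0,s-8)$ if it is full. Let $\Phi_j$ be the total potential of the blocks of level $j$ in the tree. Initially each $\Phi_j$ is 0. An update raises $\Phi_1$ by at most 1. For $j\ge1$, let $e_j$ be the number of splits and concatenations of lists of level $j$ in successful calls of \textsc{Refresh}. Let $e_0=m$.

By Lemma~\ref{lem:group}(a), a split lowers the sum of $|s-8|$ over the lists by 8. Concatenating a list of size $s\le3$ with one of size $s'$ lowers it by
\[
(8-s)+|s'-8|-|s+s'-8|\ge8-2s\ge2.
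\]
A replaced block has potential exactly $|s-8|$, since a full block is replaced only when it is large. A new block has potential at most $|s-8|$. So a successful \textsc{Refresh} with $e$ splits and concatenations at level $j$ lowers $\Phi_j$ by at least $2e$. It changes the size of its own block by at most $e$, so it raises $\Phi_{j+1}$ by at most $e$. The two special cases only add or discard a full block of size at most 2, which has potential 0. Therefore, at the end of $\alpha$,
\[
2e_j+\Phi_j\le e_{j-1},
\]
and so $e_{j-1}\le m/2^{j-1}$.

Each small or large block of level $j$ either took part in a split or concatenation, or is still in the tree with positive potential. There are thus at most $2e_j+\Phi_j\le m/2^{j-1}$ of them. Any other sealed block was flagged on behalf of a small block of the same level. Lemma~\ref{lem:flags} completes the proof.
\end{proof}

\begin{lemma}\label{lem:totalattempts}
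$\sum_{op\in\alpha}\attempts(op)=O(m\ell)$.
\end{lemma}

\begin{proof}
Charge each attempt other than the last one of its operation to the step at which its version ceases to cover the operation's key. By Lemma~\ref{lem:locate}, the operation is active at this step, and it charges each version at most once. The range of a bottom block meets at most 18 gaps, so each version is charged at most $18\ell$ times. A bottom version ceases to cover keys because of an update, a \textsc{Refresh} that seals its block, or the removal of its sealed block. By Lemma~\ref{lem:sealedcount}, this happens to at most $m+11m+11m$ versions.
\end{proof}

\begin{lemma}\label{lem:totalcalls}
$\sum_{op\in\alpha}\calls(op)=O(m\ell\log(2\dot c/\ell))$.
\end{lemma}

\begin{proof}
Let $L=\lceil\log(2\dot c/\ell)\rceil\ge1$. By Lemmas~\ref{lem:breakdown} and~\ref{lem:totalattempts}, there are $O(m\ell L)$ calls on blocks of level at most $L$.

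Let $X$ be a sealed block of level greater than $L$. Each call of \textsc{Remove}$(X)$ is made by \textsc{Remove}$(Y)$, for one of the at most 32 children $Y$ in the sealed version of $X$. The caller has just read $Y.\parent=X$. By Lemma~\ref{lem:post}, the call cannot return while $Y.\parent=X$. So the calling operation is active in the last configuration of $\alpha$ in which $Y.\parent=X$, and it makes only one call for this pair $Y,X$. Hence there are at most $32\dot c$ calls on $X$. By Lemma~\ref{lem:sealedcount}, the number of calls above level $L$ is at most
\[
32\dot c\sum_{j>L}\frac{11m}{2^{j-1}}=O\Big(\frac{\dot c\,m}{2^L}\Big)=O(m\ell).\qedhere
\]
\end{proof}

Lemmas~\ref{lem:totalattempts} and~\ref{lem:totalcalls} prove (\ref{eq:total}).

\section{Conclusion}

In Ko's chromatic tree, operations on distant keys can account for the whole contention term. With a different way of rebalancing, the worst-case cost of an update depends only on the size of the set and on the updates next to its key.

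Several questions remain. We have not shown that $\dot c/\sqrt D$ is the exact contention term for $D$-separated executions of Ko's implementation when $D$ grows. We do not know whether amortized cost $O(\log n(op)+\ell(\alpha))$ is achievable. Finally, our constants are large, and it would be useful to know whether the same locality can be obtained with LLX, SCX and the original chromatic tree transformations.

\end{document}
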